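# Soft Collisions Are Optimal: The Memory Cost of Key Selection for Every Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse attention keeps a small index of the key–value cache and uses it to decide which keys to read. SOCKET builds this index from soft collisions: keys are hashed to buckets, and the query assigns a weight to every bucket. We prove that this architecture is optimal for every similarity function, once its hash family may depend on a dictionary of at most one bit per key. On long contexts, any index with $b$ bits per key can be replaced by a soft-collision index with $b+O(\log (b+2))$ bits per key and nearly the same worst-case recall and read budget. We then determine the optimal memory. Every similarity has a constant $\kappa\in[0,\infty]$, given by a strong data-processing coefficient, such that recall $\rho$ at $s\times$ sparsity costs $(\rho\kappa+o(1))\log_2 s$ bits per key. For top-$k$ attention in dimension $d$, we show that $\kappa=\lfloor d/2\rfloor$. Both the soft query and the dictionary are necessary in general. The results concern memory, not running time.

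## 1 Introduction

A language model decoding over a long context spends much of its time reading cached keys $x_1,\dots,x_N$ and values $v_1,\dots,v_N$. For a query $q$, sparse attention reads only a set $S$ of $k$ positions and returns

$$
y_S(q)=\frac{\sum_{j\in S}\exp(q^\top x_j)\,v_j}{\sum_{j\in S}\exp(q^\top x_j)} .
$$

The set $S$ must be chosen from an index much smaller than the cache. Existing indexes use hash codes, product quantization, page summaries or learned signatures. They are compared through empirical curves of accuracy against memory.

SOCKET [1] makes a simple choice. It stores bucket identifiers for each key and scores a key by the weight that the query gives its buckets. Its experiments suggest that soft scores use memory better than hard collisions, and that they compete with indexes fitted to the data. Its analysis bounds the error of one estimator. This leaves open how much memory key selection requires, and whether a more elaborate index could do better.

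**Key Idea:** We ask: *can any index beat independent soft scores of per-key codes?* We regard a bucket as a set of queries, namely those for which its keys should be read. Running an arbitrary index on a random cache produces such a set for each key, and the set carries at most $b$ bits of information about that key. Conversely, every cache, however adversarial, has a short description under which it behaves like a random cache. Index design therefore reduces to a problem about one key. The contributions are as follows.

**I. Soft collisions are complete.** For every similarity, one formula gives the best trade-off between memory, read budget and recall over all indexes. A soft-collision index attains it (Theorem 1).

**II. A scaling law for every similarity.** Asymptotically, each doubling of sparsity costs exactly $\rho\kappa$ bits per key (Theorem 2). Either $O(\log s)$ bits suffice, or no function of $s$ alone does.

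**III. Consequences for attention.** We compute $\kappa$ for attention scores (Theorem 3). Hashing the query too can cost exponentially more memory, and dropping the dictionary can cost an unbounded factor (Proposition 4).

## 2 Related Work

Scoring compressed keys against an uncompressed query goes back at least to multi-probe hashing [2] and product quantization [3]. The closest worst-case memory bound is due to Indyk and Wagner [4]. They answer Euclidean $(1+\epsilon)$-nearest neighbor queries with $O(\epsilon^{-2}\log N\log(1/\epsilon))$ bits per point, and prove a nearly matching lower bound for inverse-polynomial failure probability. Their construction depends on Euclidean geometry.

For general metrics, expansion gives cell-probe lower bounds [5], and nonlinear spectral gaps give data-dependent partitions [6]. Average-distortion sketches [7] compress points relative to a known distribution. In information theory, exact storage rates are known for databases drawn from a known memoryless source [8, 9, 10]. We allow arbitrary caches, similarities and indexes, and know of no earlier characterization in this generality. Attention coresets [11] compress the cache itself, and [12] studies attention given a search oracle. Neither concerns the size of the selection index.

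Several tools below are borrowed. Recording only the tests on which a shared model errs is an idea of Aaronson [13], which we use with the multiplicative update of Hardt and Rothblum [14]. Buckets are chosen by the sampler of Harsha et al. [15]. Convex envelopes are a standard way to study data-processing coefficients [16, 17]. The geometric step in Theorem 3 follows Clarkson's sampling method [18].

## 3 Background

### 3.1 Key Selection

A *similarity* consists of sets $\mathcal Q$ and $\mathcal K$, a score $\sigma:\mathcal Q\times\mathcal K\to\mathbb R$, and a margin $\Delta\ge0$. The *rivals* of a key $x$ for a query $q$ are

$$
R(q,x)=\{y:\sigma(q,y)\ge\sigma(q,x)-\Delta\}.
$$

For fixed $q$ these sets are nested, and $x\in R(q,x)$. The *rank* of position $i$ is the number of $j$ with $x_j\in R(q,x_i)$. For $\Delta=0$ this is the usual rank, with ties counted against $i$.

A *$D$-bit universe* is a pair of subsets $Q\subseteq\mathcal Q$ and $K\subseteq\mathcal K$, each of size at most $2^D$, where $D\ge1$. It models the number format of the vectors.

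**Definition 1.** An *$(r,k,\rho)$-index with $b$ bits per key* encodes each cache in $K^N$ by $\lfloor bN\rfloor$ bits. From these bits and $q\in Q$, it outputs a set $S$ of at most $k$ positions. For every cache and query, each position of rank at most $r$ must lie in $S$ with probability at least $\rho$. The encoder and decoder share randomness and are otherwise unrestricted.

The *sparsity* is $s=N/k$. If the positions of rank at most $r$ carry attention mass $1-\xi$, then the expected distance from $y_S(q)$ to dense attention is at most $2(1-\rho+\xi)\max_j\|v_j\|$.

### 3.2 Information-Theoretic Tools

We write $\log$ for $\log_2$, and $\mu(f)$ for the mean of $f$ under $\mu$. For $f\ge0$ with mean one, put $\operatorname{Ent}f=\mathbb E[f\log f]$. If also $f\le M$, then Taylor's theorem and $\ln t\le t-1$ give

$$
\frac{\operatorname{Var}f}{2M}\le \mathbb E[f\ln f]\le \operatorname{Var}f. \tag{1}
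$$

**Sampling lemma [15].** Let $A$ and $B$ be distributions on a finite set, with relative entropy $t=\mathrm{KL}(A\|B)<\infty$ in bits. Given independent samples $U_1,U_2,\dots$ from $B$, a randomized rule selects an index $J$ with $U_J\sim A$. A fixed prefix-free encoding of $J$ has expected length at most $t+2\log(t+1)+O(1)$.

## 4 Introducing the Optimal Soft-Collision Index

A *soft-collision index* stores a dictionary of at most $N$ bits and one bucket identifier $b_j$ per key. The dictionary and the shared randomness determine $L$ hash tables. Position $j$ uses table $\ell=j\bmod L$, and $b_j$ depends only on $x_j$ and that table. The query assigns weights $w^{(\ell)}(\cdot\mid q)$ to buckets without looking at the identifiers. The index returns the $k$ positions with the largest $w^{(\ell)}(b_j\mid q)$. This is SOCKET's scoring rule, with general hash functions and weights, and with each key placed in only one table.

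The tables come from a one-key problem. A *filter* is a channel $\Gamma$ that maps a key $x$ to a random set of queries $U\subseteq Q$. Given a distribution $\mu$ with full support on $K$, the filter is *$(\alpha,\varphi,\rho)$-valid* if

$$
\begin{aligned}
\Gamma(q\in U\mid x)&\ge\rho &&\text{whenever }\mu(R(q,x))\le\alpha,\\
\Pr\nolimits_{x\sim\mu}(q\in U)&\le\varphi &&\text{for every }q .
\end{aligned}
$$

Define

$$
F(\alpha,\varphi,\rho)=\sup_\mu\ \min_{\Gamma\text{ valid for }\mu} I(x;U),\qquad x\sim\mu, \tag{2}
$$

where an empty minimum is $\infty$. The function $F$ is nondecreasing in $\alpha$ and $\rho$, and nonincreasing in $\varphi$.

### 4.1 The Final Algorithm

Fix $\varepsilon\in(0,1/4)$. For each $\mu$, fix an optimal $\big((1+\varepsilon)r/N,(1-\varepsilon)k/N,\rho\big)$-valid filter $\Gamma_\mu$.

A *table for $\mu$* is a sequence of buckets $U_1,U_2,\dots$ drawn independently from the output law of $\Gamma_\mu$ on input $\mu$. A key $x$ selects its bucket by the sampling lemma, with target $\Gamma_\mu(\cdot\mid x)$ and shared coins. It stores a flag bit followed by either the bucket's codeword or, if that exceeds $D$ bits, the key itself. The decoder recovers the bucket in both cases. Let $\mathrm{len}_\mu(x)\le D+1$ be the expected stored length.

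Let $\pi$ be the empirical distribution of the cache. We compare $\pi$ with $\mu$ through the following tests $f:K\to[0,1]$.

| Test | $f(y)$ | Tolerance $a$ | Floor $\tau$ |
|---|---|---|---|
| Rivals, for each $(q,x)$ | $\mathbf 1\{y\in R(q,x)\}$ | $\varepsilon/4$ | $r/N$ |
| Load, for each $q$ | $\Gamma_\mu(q\in U\mid y)$ | $\varepsilon/4$ | $r/N$ |
| Length | $\mathrm{len}_\mu(y)/(D+1)$ | $1/(D+1)$ | $1$ |

A test *fails* if $|\pi(f)-\mu(f)|>a\max\{\mu(f),\tau\}$.

**Algorithm 1 (Dictionary).** Start with $\mu$ uniform. While some test fails, record its name and the sign of $\pi(f)-\mu(f)$. Multiply $\mu$ by $e^{\pm af/2}$, using that sign, and normalize. The record is the dictionary. The decoder recovers $\mu$ by replaying it.

**Algorithm 2 (Key hashing).** Draw $L=\lceil32\varepsilon^{-3}(N/k+D^2)\rceil$ independent tables for the final $\mu$. Store the bucket of $x_j$ in table $j\bmod L$.

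**Algorithm 3 (Soft selection).** Give a bucket $U$ the weight $\mathbf 1\{q\in U\}$. Return the $k$ positions of largest weight, breaking ties arbitrarily.

## 5 Theoretical Insights

We state the results here and give the proofs in the appendices.

### 5.1 The Memory–Recall Frontier

**Theorem 1.** For each $\varepsilon\in(0,1/4)$ there is $C=C(\varepsilon)$ with the following property. Take any similarity, any $D$-bit universe, and integers $CD^3\le r\le k\le N$.

(a) Every $(r,k,\rho)$-index has
$$b\ge F\big((1-\varepsilon)r/N,\ k/N,\ \rho-\varepsilon\big).$$

(b) Suppose $F_0=F\big((1+\varepsilon)r/N,(1-\varepsilon)k/N,\rho\big)$ is finite. Then Algorithms 1–3 give a soft-collision $(r,k,\rho-\varepsilon)$-index with
$$b\le F_0+2\log(F_0+1)+O(1).$$

Combining the two parts converts any $(r,k,\rho)$-index with $b$ bits per key into a soft-collision $(r',k',\rho-2\varepsilon)$-index with $b+2\log(b+1)+O(1)$ bits per key. This holds whenever $CD^3\le r'\le\frac{1-\varepsilon}{1+\varepsilon}r$ and $\frac{k}{1-\varepsilon}\le k'\le N$. In the worst case, encoding or decoding the keys jointly therefore saves at most a lower-order term.

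The context needs to be only polynomially long in $D$. The universe may be exponentially larger than the cache, so the dictionary cannot simply list the keys that occur.

### 5.2 The Scaling Law

Let $P$ be a finitely supported law of a pair $(q,x)$, with query marginal $\nu$ and key marginal $\mu$. For $0<\delta<1$, write

$$P\in\mathcal P_\delta\quad\text{if}\quad\mathbb E_P\,\mu(R(q,x))\le\delta .$$

Under such a law, $x$ nearly always beats an independent key by more than $\Delta$. Put $Tf(q)=\mathbb E_P[f(x)\mid q]$. For $M\ge2$, define

$$
\gamma_M(P)=\sup\left\{\frac{\operatorname{Ent}_\nu(Tf)}{\operatorname{Ent}_\mu f}:\ \mu(f)=1,\ \frac1M\le f\le M,\ f\not\equiv1\right\},
$$

where $f$ is a function on the support of $\mu$. This is the strong data-processing coefficient of [16], restricted to bounded densities. It is at most $1$ by Jensen's inequality. The *selection constant* $\kappa$ of the similarity is given by

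$$
\frac1\kappa=\sup_{M,\delta}\ \inf_{P\in\mathcal P_\delta}\gamma_M(P), \tag{3}
$$

with $\kappa=0$ if some $\mathcal P_\delta$ is empty.

**Theorem 2.** Fix any similarity and $\rho\in(0,1)$.

(a) Suppose $\kappa<\infty$, and let $\varepsilon>0$. There is $C$, depending only on the similarity, $\rho$ and $\varepsilon$, with the following property. On every $D$-bit universe, whenever $C\max\{r,D^3\}\le k\le N$, there is a soft-collision $(r,k,\rho)$-index with
$$b\le(\rho\kappa+\varepsilon)\log(N/k)+C.$$

(b) Suppose $\rho\log s>1$, $0<\alpha\le 1/s$, and
$$0\le b<\kappa(\rho\log s-1).$$
Then there is a finite universe on which, for all large $N$, no $(r,k,\rho)$-index with $\alpha N\le r\le k\le N/s$ has $b$ bits per key.

Thus the optimal memory is $(\rho\kappa+o(1))\log s$, provided the index may read a large constant multiple of the $r$ keys it must recall. The theorem also gives a dichotomy. If a bounded number of bits suffices on all universes at one setting with $\rho\log s>1$, then $\kappa<\infty$, and $O(\log s)$ bits suffice at every sparsity. No similarity has optimal memory of order $\log^2s$ or $\sqrt s$.

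Let $\operatorname{corr}(P)$ be the largest correlation between a function of $q$ and a function of $x$ under $P$. Put $\lambda=\sup_\delta\inf_{P\in\mathcal P_\delta}\operatorname{corr}(P)$.

**Theorem 3.**

(a) For every similarity, $\kappa<\infty$ if and only if $\lambda>0$, and $\kappa\le\lambda^{-2}$.

(b) For $\sigma(q,x)=q^\top x$ on $\mathbb R^d$, with $d\ge2$ and any $\Delta\ge0$, we have $\kappa=\lfloor d/2\rfloor$.

(c) For $\sigma(q,x)=\langle q,x\rangle$ on $\ell_2$, with $\|x\|\le1$, $\|q\|\le B$ and $0<\Delta<B$, we have $\kappa=(B/\Delta)^2$.

For a head of dimension 128, the slope is $64\rho$ bits per doubling of sparsity. At $33\times$ sparsity and recall $0.95$, Theorem 2(b) requires more than 240 bits per key in the worst case. The value-aware score $q^\top x+\ln\|v\|$ is linear in dimension $d+1$ and contains the plain score as a special case. It therefore has the same constant when $d$ is even.

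### 5.3 Why Are a Soft Query and a Dictionary Both Needed?

Call an index *hard* if it sees the query only through a $b$-bit hash, which may depend on the cache. This includes collision counting in traditional LSH. Call it *data-agnostic* if it stores $b$-bit strings $c_j(x_j)$, where the maps $c_j$ depend only on the shared randomness.

**Proposition 4.** Take inner-product scores with $\Delta=0$, $r=N/16$, $k=N/8$ and $\rho=0.9$.

(a) In dimension $d$, there are instances on which a soft-collision index needs $\lceil\log d\rceil$ bits per key, while every hard index needs $\Omega(d)$.

(b) There are $D$-bit instances on which a soft-collision index needs $2$ bits per key, while every data-agnostic index needs $\Omega(D)$.

## 6 Conclusion and Limitations

Soft scoring of per-key codes attains the worst-case memory limit of key selection for every similarity, and one constant governs that limit at high sparsity.

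The optimal filters need not be efficiently computable, and we do not claim that SOCKET's random hyperplanes attain the bound. The condition $k\ge CD^3$ is beyond current context lengths, and real caches may be easier than worst-case ones. Queries are assumed independent of the shared randomness. The model also excludes methods that read full keys adaptively or reorder the cache at no cost.

## A Proof of Theorem 1

### A.1 The Lower Bound

Fix an index and a distribution $\mu$. Let $\omega$ collect all the randomness of the index. Given $x$, place it at a uniform position $i$ and fill the other positions independently from $\mu$. Encode this cache as $E$, and output

$$U=\{q:i\in S(q)\}.$$

This defines a filter. When $x\sim\mu$, the keys are independent of each other and of $(i,\omega)$. Hence

$$
I(x;U)\le\frac1N\sum_jI(x_j;E\mid\omega)\le\frac1NI(x_1,\dots,x_N;E\mid\omega)\le b,
$$

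and $\Pr(q\in U)=\mathbb E|S(q)|/N\le k/N$.

Suppose $\mu(R(q,x))\le(1-\varepsilon)r/N$. The number of rivals at other positions is binomial with mean at most $(1-\varepsilon)r$. By Chebyshev's inequality, it reaches $r$ with probability at most $1/(\varepsilon^2r)\le\varepsilon$. Otherwise position $i$ has rank at most $r$. So $\Gamma(q\in U\mid x)\ge\rho-\varepsilon$, which proves (a). ∎

### A.2 The Upper Bound

**Size of the dictionary.** Consider an update by $e^{uf}$, where $u=\pm a/2$. Since $0\le f\le1$,

$$\ln\mu(e^{uf})\le(e^u-1)\mu(f)\le(u+u^2)\mu(f).$$

Thus $\mathrm{KL}(\pi\|\mu)$, measured in nats, decreases by

$$
u\pi(f)-\ln\mu(e^{uf})\ge\frac a2|\pi(f)-\mu(f)|-\frac{a^2}4\mu(f)\ge\frac{a^2\tau}4 .
$$

It starts below $D$ and stays nonnegative. There are therefore at most $64DN/(\varepsilon^2r)$ rival and load updates, each recorded in $2D+O(1)$ bits. There are at most $4D(D+1)^2$ length updates, each recorded in $O(1)$ bits. For large $C$, the dictionary has at most $N$ bits, and also $L\le N$.

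**Properties of the final model.** The final $\mu$ is a deterministic function of the cache, so the bucket of $x_j$ has law $\Gamma_\mu(\cdot\mid x_j)$. Fix $q$ and a position $i$ of rank at most $r$. No test fails, which has three consequences.

1. Since $\pi(R(q,x_i))\le r/N$, we have $\mu(R(q,x_i))\le\frac{r/N}{1-\varepsilon/4}\le(1+\varepsilon)r/N$. So position $i$ gets weight one with probability at least $\rho$.
2. The number $X$ of positions with weight one satisfies $\mathbb EX\le(1-\varepsilon)k+\varepsilon k/4\le(1-\varepsilon/2)k$.
3. The total length $Y$ of the identifiers satisfies $\mathbb EY/N\le\mu(\mathrm{len}_\mu)+1$. By the sampling lemma and Jensen's inequality, this is at most $F_0+2\log(F_0+1)+O(1)$.

**Concentration.** The tables are independent, and each serves at most $2N/L$ keys. Hence

$$\operatorname{Var}X\le 2Nk/L,\qquad \operatorname{Var}Y\le4N^2(D+1)^2/L.$$

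Chebyshev's inequality gives $\Pr(X>k)\le\varepsilon/4$ and $\Pr(Y>\mathbb EY+N)\le\varepsilon/2$. Allocate one extra bit per key beyond the bound in item 3, and count an overflow as a miss. Outside these two events, every position of weight one is returned. The recall is therefore at least $\rho-\varepsilon$. ∎

## B Proof of Theorem 2

### B.1 Additional Notes

By Theorem 1, it suffices to estimate $F$. The upper bound is the harder direction. Definition (3) supplies a bounded change of density that helps queries *on average*. A key, however, pays for its code once and must serve nearly all its queries. We use a potential that gives more weight to query–key pairs that have fallen behind. Taking its convex envelope performs all the changes of density at once.

### B.2 Intermediate Lemmas

**Lemma 5.** Let $P\in\mathcal P_\delta$, and let $U$ be produced from $x$ by a filter. Suppose $I(x;U)\le b$, $\Pr_P(q\in U)\ge\rho$, and $\mathbb E\,\nu(U)\le\varphi$, where $0<\varphi<1$. Then for $M\ge4$,

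$$
\gamma_M(P)\,b\ \ge\ \Big(\rho-\frac{b+2}{\log(M-1)}\Big)\log\frac1\varphi-1 .
$$

*Proof.* Let $w$ be the law of $U$, and put $f_u(x)=\Gamma(u\mid x)/w(u)$. Then $\sum_uw(u)\operatorname{Ent}f_u\le b$. Define

$$\tilde f_u=(1-1/M)\min\{f_u,M-1\}+c_u,$$

where $c_u\in[1/M,1]$ makes the mean one. Then $1/M\le\tilde f_u\le M$.

Both $\tilde f_u$ and $f_u-\tilde f_u$ are nondecreasing functions of $f_u$, and the latter has mean zero. Convexity and Chebyshev's association inequality give

$$\operatorname{Ent}f_u-\operatorname{Ent}\tilde f_u\ge\mu\big((f_u-\tilde f_u)\log\tilde f_u\big)\ge0.$$

Hence $\sum_uw(u)\operatorname{Ent}(T\tilde f_u)\le\gamma_M(P)\,b$.

Next apply the variational inequality $\operatorname{Ent}_\nu g\ge\nu(gh)-\log\nu(2^h)$ with $h=\log(1/\varphi)\mathbf 1_u$. It gives

$$
\operatorname{Ent}(T\tilde f_u)\ge\mathbb E_P\big[\tilde f_u(x)\mathbf 1\{q\in u\}\big]\log\frac1\varphi-\log\Big(1+\frac{\nu(u)}\varphi\Big).
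$$

Average over $u\sim w$. The last logarithm averages to at most $1$. Since $\mathbb E(\log f_U(x))_+\le b+1$, we have $\Pr(f_U(x)>M-1)\le(b+1)/\log(M-1)$. So the expectation in the display averages to at least $\rho-1/M-(b+1)/\log(M-1)$. ∎

For the next two lemmas, fix $0<g<1/\kappa$. By (3), choose $M$, $\delta$ and $g'>g$ such that $\gamma_M(P)>g'$ for all $P\in\mathcal P_\delta$. If $\mathcal P_\delta$ is nonempty, this forces $g'<1$. Put

$$\theta_0=\min\{(g'-g)/(9M^4),\,1/g\}.$$

**Lemma 6.** For $P\in\mathcal P_\delta$ and $0<\theta\le\theta_0$, there are functions $f(x)$ and $h(q)$, with mean one and values in $[1/M,M]$, such that $\mathbb E_P[f^{1+g\theta}h^{-\theta}]<1$.

*Proof.* Choose $f$ whose entropy ratio exceeds $g'$. Put $h=Tf$, $H=\mathbb E[f\ln f]>0$, and $Y=g\ln f-\ln h$. Then

$$\mathbb E[fY]=gH-\mathbb E[h\ln h]\le-(g'-g)H.$$

We have $|\ln t|\le M|t-1|$ for $t\ge1/M$, and $\operatorname{Var}h\le\operatorname{Var}f$. Together with (1), these give $\mathbb E[fY^2]\le4M^3\operatorname{Var}f\le8M^4H$. Since $|\theta Y|\le1$,

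$$\mathbb E[fe^{\theta Y}]\le1-\theta(g'-g)H+8\theta^2M^4H<1.\qquad∎$$

**Lemma 7.** For each $\eta\in(0,1/4)$ there is $C_0=C_0(\eta,\delta,\theta_0)$ with the following property. Let $P$ be any law on a finite universe, with key marginal $\mu$, and let $0<\alpha\le1/2$. Let $C_q$ be sets of keys with $R(q,x)\subseteq C_q$ whenever $P(q,x)>0$. Then there is a filter on the support of $\mu$ such that:

1. for every input law, $I(x;U)\le\frac{1+\eta}{g}\log\frac1\alpha+2\log M$;
2. for every $q$, $\Pr_{x\sim\mu}(q\in U)\le C_0(\mu(C_q)+\alpha)$;
3. $\Pr_P(q\in U)\ge1-3\eta$.

*Proof.* Put

$$
A=\frac{\ln(1/\eta)}\eta,\qquad\theta=\frac A{\ln(1/\alpha)},\qquad\Lambda=\alpha^{-(1+\eta)/g},\qquad t_q=\frac1{C_0(\mu(C_q)+\alpha)},
$$

where $C_0=\max\{e^{A/\theta_0},\,e^{2A}/(\delta\eta^6)\}$. Note that $t_q\le1/\alpha$. If $\theta>\theta_0$, then $C_0\alpha\ge1$ and $U=Q$ works. So assume $\theta\le\theta_0$.

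**Step 1: the potential.** A *state* is a pair $(Z,W)$. Here $Z$ is a function on the support of $\mu$ with $0\le Z\le M^2\Lambda$ and $\mu(Z)=1$, and $W$ is a function on $Q$ with $0\le W\le M^2/\alpha$. The states form a compact convex set with $(1,1)$ in its relative interior.

Call $q$ *open* if $W(q)<t_q$, and *closed* otherwise. Define

$$
\Phi(Z,W)=\sum_{q\text{ open}}\ \sum_xP(q,x)\,Z(x)\min\Big\{\frac1\eta,\ \frac{Z(x)^{g\theta}}{W(q)^\theta}\Big\},
$$

where the minimum is $1/\eta$ if $W(q)=0$. The function $\Phi$ is lower semicontinuous, takes values in $[0,1/\eta]$, and satisfies $\Phi(1,1)\le1$.

Among finitely supported random states with mean $(1,1)$, choose one that minimizes $\mathbb E\Phi$. A minimizer exists by Carathéodory's theorem and lower semicontinuity, and it has $\mathbb E\Phi\le1$. The convex envelope of $\Phi$ has a supporting affine function at $(1,1)$. Write it as

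$$\mathcal L(Z,W)=\mathcal L_0(Z)-\sum_q\beta_qW(q).$$

Then $\mathcal L\le\Phi$ everywhere and $\mathbb E\mathcal L=\mathbb E\Phi$. So $\mathcal L=\Phi$ at every state of positive probability. Call these the *chosen* states.

**Step 2: the multipliers.** For each $q$, some chosen state has $W(q)\le1$. Increasing $W(q)$ there cannot increase $\Phi$, so $\beta_q\ge0$. Evaluating at the state $(1,0)$ gives

$$
\sum_q\beta_q\le\mathcal L(1,1)+\sum_q\beta_q=\mathcal L(1,0)\le1/\eta. \tag{4}
$$

In a chosen state, let $\Phi_q$ be the contribution of an open query $q$. Raising $W(q)$ to $t_q$ lowers $\Phi$ by $\Phi_q$ and lowers $\mathcal L$ by at most $\beta_qt_q$. Hence

$$
\Phi_q\le\beta_qt_q. \tag{5}
$$

**Step 3: a chosen state admits no further progress.** Fix a chosen state. Call $(q,x)$ *active* if $P(q,x)Z(x)>0$, the query $q$ is open, and the minimum in $\Phi$ is strictly below $1/\eta$. An active pair has $0<W(q)<1/\alpha$. It also has $Z(x)<\Lambda$, because $\Lambda^{g\theta}=\alpha^{-\theta}/\eta$.

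Let $m$ be the contribution of the active pairs to $\Phi$. If $m>0$, let $P'$ be the law on active pairs given by

$$P'(q,x)=P(q,x)Z(x)^{1+g\theta}W(q)^{-\theta}/m.$$

We claim that $P'\notin\mathcal P_\delta$.

Suppose otherwise, and take $f$ and $h$ from Lemma 6 for $P'$. Choose $c\in[1/M,M]$ so that $\mu(x)Z(x)(cf(x)-1)$ sums to zero over the keys of active pairs. On the keys and queries of active pairs, put

$$Z_u=Z\,\big(1+u(cf-1)\big),\qquad W_u=W\,\big(1+u(ch-1)\big).$$

Leave all other coordinates unchanged. These are states for $u\in[-u_0,1]$, for some $u_0>0$. Define

$$
\Psi(u)=\sum_{\text{active}}P\,Z_u^{1+g\theta}W_u^{-\theta}+\frac1\eta\sum_{\text{inactive},\ q\text{ open}}P\,Z_u ,
$$

where the pairs are classified at $u=0$. Closed queries stay closed. Therefore

$$\Psi(u)\ge\Phi(Z_u,W_u)\ge\mathcal L(Z_u,W_u),$$

with equality at $u=0$. The right side is affine in $u$, so it is the tangent to $\Psi$ at $0$. Thus $\Psi(1)\ge\Psi(0)+\Psi'(0)$. The second sum in $\Psi$ is affine and cancels from this inequality. With $p=1-(1-g)\theta\in(0,1)$, what remains is

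$$c^{\,p}\,\mathbb E_{P'}[f^{1+g\theta}h^{-\theta}]\ge1+p(c-1).$$

By Lemma 6, the left side is below $c^p$. By concavity, $c^p\le1+p(c-1)$. This contradiction proves the claim.

**Step 4: active pairs are rare.** By (5), the query marginal of $P'$ is at most $\beta_qt_q/m$. Its key marginal is at most $\mu(x)Z(x)/(\eta m)$. Since $P'\notin\mathcal P_\delta$ and $R(q,x)\subseteq C_q$,

$$\delta m^2\le\frac1\eta\sum_q\beta_qt_q\,\mu(Z\mathbf 1_{C_q}).$$

This also holds when $m=0$. Average over the chosen states, using $\mathbb EZ=1$, the bound $t_q\mu(C_q)\le1/C_0$, and (4). We obtain $\mathbb Em^2\le1/(\delta\eta^2C_0)$, and hence

$$
\mathbb Em\le\eta^2e^{-A}. \tag{6}
$$

**Step 5: the filter.** A key $x$ draws a chosen state, with the probability of each state multiplied by its value $Z(x)$. This is a distribution because $\mathbb EZ(x)=1$. The key outputs the set $U$ of closed queries.

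The density of this draw relative to the original law of the states is at most $M^2\Lambda$, which gives item 1. When $x\sim\mu$, the state has its original law, because $\mu(Z)=1$. Markov's inequality then gives $\Pr(q\in U)\le1/t_q$, which is item 2.

The miss probability under $P$ is $\mathbb E\sum_{q\text{ open}}\sum_xP(q,x)Z(x)$. We split it into three parts.

- Pairs with $Z(x)<\eta$ contribute at most $\eta$.
- Pairs whose minimum equals $1/\eta$ contribute at most $\eta\,\mathbb E\Phi\le\eta$.
- The remaining pairs are active and have $Z^{g\theta}W^{-\theta}\ge\eta\alpha^\theta=\eta e^{-A}$. By (6), they contribute at most $e^A\,\mathbb Em/\eta\le\eta$.

This proves item 3. ∎

### B.3 Proof of Theorem 2

**Part (a).** Fix $\eta$ with $1-4\eta\ge\rho$, a distribution $\mu$ of full support, and $\alpha\le1/2$. Call $(q,x)$ *good* if $\mu(R(q,x))\le\alpha$. Let $C_q$ be the union of $R(q,x)$ over the good pairs with query $q$. These sets are nested, so $\mu(C_q)\le\alpha$.

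Let $P$ be any law on good pairs. Its key marginal $\mu^*$ may differ from $\mu$, so split the keys into classes

$$K_\ell=\{x:\ \eta2^\ell\le\mu^*(x)/\mu(x)<\eta2^{\ell+1}\},\qquad\ell=0,1,\dots$$

The remaining keys have $\mu^*$-mass at most $\eta$, and they output $U=\emptyset$. Since $\mu(K_\ell)\le2^{-\ell}/\eta$, the class label has entropy $O_\eta(1)$ under $\mu$.

On each nonempty class, apply Lemma 7 to $P$ conditioned on that class. The conditional laws of $\mu$ and $\mu^*$ on a class agree within a factor of $2$. Under $x\sim\mu$, the combined filter therefore satisfies

$$
I(x;U)\le\frac{1+\eta}g\log\frac1\alpha+O(1),\qquad
\Pr(q\in U)\le2C_0\big(2\mu(C_q)+\alpha\big)\le6C_0\alpha\ \ \text{for all }q. \tag{7}
$$

It also has $\Pr_P(q\in U)\ge1-4\eta$.

Mutual information is convex and continuous in the channel, so the filters satisfying (7) form a compact convex set. By the minimax theorem, one of them has $\Gamma(q\in U\mid x)\ge1-4\eta$ for *every* good pair. Use it with probability $\rho/(1-4\eta)$, and otherwise output $\emptyset$. By convexity, this multiplies the information bound by the same factor.

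Now take $\eta$ small and $1/g$ close to $\kappa$. For every $\rho<1$ and $\varepsilon'>0$, we obtain a constant $C_1\ge1$, independent of the universe, with

$$F(\alpha,C_1\alpha,\rho)\le(\rho\kappa+\varepsilon')\log(1/\alpha)+C_1\qquad(0<\alpha\le1/2).$$

Apply this with $\rho+\varepsilon'$ in place of $\rho$, for small $\varepsilon'$. Then apply Theorem 1(b) with error $\varepsilon'$ and rank $r'=\lfloor k/(4C_1)\rfloor$. For large $C$, its hypothesis holds and $r'\ge r$. Here $\alpha=(1+\varepsilon')r'/N$ satisfies $C_1\alpha\le(1-\varepsilon')k/N$ and $\log(1/\alpha)\le\log(N/k)+O(1)$. The term $2\log(F_0+1)$ is absorbed into $\varepsilon\log(N/k)+C$.

**Part (b).** Choose $\varepsilon<1/4$ with $b<\kappa((\rho-\varepsilon)\log s-1)$. By Theorem 1(a), it suffices to find a finite universe with $F(\alpha/2,1/s,\rho-\varepsilon)>b$. Suppose there is none.

For any $M\ge4$ and $\delta$, definition (3) gives $P\in\mathcal P_\delta$ with $\gamma_M(P)\le1/\kappa+\delta$. Take the supports of its marginals as the universe, and take an optimal valid filter for its key marginal $\mu$. By Markov's inequality, $\Pr_P(\mu(R(q,x))>\alpha/2)\le2\delta/\alpha$. Lemma 5 now gives

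$$
\Big(\frac1\kappa+\delta\Big)b\ge\Big(\rho-\varepsilon-\frac{2\delta}\alpha-\frac{b+2}{\log(M-1)}\Big)\log s-1 .
$$

Letting $\delta\to0$ and $M\to\infty$ contradicts the choice of $\varepsilon$. ∎

## C Additional Proofs

### C.1 Proof of Theorem 3

**Part (a).** We have $\operatorname{corr}(P)^2=\sup_f\operatorname{Var}(Tf)/\operatorname{Var}f$. Taking $f=1+u\phi$ with $\mu(\phi)=0$ and $u\to0$ gives $\gamma_M(P)\ge\operatorname{corr}(P)^2$. Inequality (1) gives $\gamma_M(P)\le2M\operatorname{corr}(P)^2$. Substitute both bounds into (3).

**Part (b).** Put $m=\lfloor d/2\rfloor$. Take $m$ orthogonal planes. Let $x$ have independent components $x^{(1)},\dots,x^{(m)}$, each uniform on the vertices of a regular $n$-gon on the unit circle of its plane. Let $q=t\,x^{(i)}$ for a uniform $i$, where $t(1-\cos(2\pi/n))>\Delta$.

An independent key is a rival with probability $1/n$, so $P\in\mathcal P_{1/n}$. Relative entropy is superadditive with respect to a product measure, which gives

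$$\operatorname{Ent}(Tf)=\frac1m\sum_i\operatorname{Ent}\mathbb E[f\mid x^{(i)}]\le\frac1m\operatorname{Ent}f.$$

Hence $\kappa\ge m$.

For the reverse inequality we use two standard facts [19].

- *The $\epsilon$-net theorem.* Draw $n$ halfspaces independently from a distribution on halfspaces of $\mathbb R^d$. With probability at least $3/4$, every point outside all of them lies in halfspaces of total probability $O_d(\log n/n)$.
- *The upper bound theorem.* A $d$-polytope with $O(n)$ facets has $O_d(n^m)$ vertices.

Fix a large $n$, and let $P\in\mathcal P_\delta$ with $\delta$ small. For each $q$, consider the keys $x$ in the support of $\mu$ with $\mu(R(q,x))\le\sqrt\delta$. They form an upper level set of $q^\top x$, of mass at most $\sqrt\delta$. Cut this set out by an open halfspace $H_q$ whose boundary avoids the keys. By Markov's inequality, $\Pr_P(x\in H_q)\ge1-\sqrt\delta$.

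Enclose the keys in a large simplex, and perturb all bounding hyperplanes into general position. Draw $n$ queries from $\nu$ and remove their halfspaces from the simplex, leaving a polytope $\Pi$. The expected $\mu$-mass outside $\Pi$ is at most $n\sqrt\delta$. So some sample has the $\epsilon$-net property and leaves mass at most $2n\sqrt\delta$ outside $\Pi$.

The polytope $\Pi$ is simple, so its barycentric subdivision has $d!$ simplices per vertex, and $O_d(n^m)$ in total. Assign each key in $\Pi$ to a simplex that contains it. Let $U$ be the set of queries whose halfspaces meet that simplex. Keys outside $\Pi$ get $U=\emptyset$. A halfspace that meets a simplex contains one of its vertices. Therefore

$$
\nu(U)=O_d(\log n/n),\qquad I(x;U)\le m\log n+O_d(1),\qquad\Pr\nolimits_P(q\in U)\ge1-(2n+1)\sqrt\delta .
$$

Apply Lemma 5, take the infimum over $P$, and let $\delta\to0$ and $M\to\infty$. This gives

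$$\kappa^{-1}\big(m\log n+O_d(1)\big)\ge\log n-\log\log n-O_d(1).$$

Letting $n\to\infty$ shows that $\kappa\le m$.

**Part (c).** Let $P\in\mathcal P_\delta$, and let $x'\sim\mu$ be independent of $(q,x)$. Then

$$
(1-\delta)\Delta-2B\delta\le\mathbb E\langle q,x-x'\rangle=\sum_i\operatorname{Cov}(q_i,x_i)\le B\operatorname{corr}(P),
$$

where the last step uses the Cauchy–Schwarz inequality. So $\lambda\ge\Delta/B$, and part (a) gives $\kappa\le(B/\Delta)^2$.

Conversely, fix $a\in(\Delta/B,1)$. Take $n$ independent pairs $(X_i,Y_i)$ of uniform signs with correlation $a$, and set $x=X/\sqrt n$ and $q=BY/\sqrt n$. By the law of large numbers, this law lies in $\mathcal P_\delta$ for large $n$. For this product of binary symmetric channels, $\operatorname{Ent}(Tf)\le a^2\operatorname{Ent}f$ for every density $f$ [16]. Hence $\kappa\ge a^{-2}$. Let $a\downarrow\Delta/B$. ∎

### C.2 Proof of Proposition 4

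Both parts adapt standard one-way communication arguments, for indexing and for comparing integers [20].

**Part (a).** Let $16$ divide $d$ and let $d$ divide $N$. The keys are the basis vectors, and the queries are the $0/1$ vectors of weight $d/16$. Using a key's coordinate $i$ as its bucket, with weight $q_i$, ranks every cache exactly.

For a hard index, take the cache with $N/d$ copies of each basis vector, and a uniform query. Every position with score one has rank $N/16$. Once the randomness is fixed, there are at most $2^b$ possible outputs. Each output contains a fraction $z_i$ of the copies of the $i$th vector, and the $z_i$ have mean at most $1/8$.

The average recall of this output is the mean of $z_i$ over the support of $q$. By Hoeffding's inequality for sampling without replacement, it exceeds $1/2$ with probability at most $e^{-9d/512}$. Hence $0.9\le1/2+2^be^{-9d/512}$, and $b=\Omega(d)$.

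**Part (b).** Let the keys be the integers with $H$ digits in base $32$, so that $D=5H$. Let the only query be $q=1$, and let $N$ be large. A soft-collision index stores the threshold for rank at most $r$ in its dictionary, and one comparison bit per key.

For a data-agnostic index, choose $t\in\{1,\dots,H\}$ and a prefix of $t-1$ digits uniformly. Draw the keys independently and uniformly among the integers with this prefix. Let $E_j$ be the event that digit $t$ of $x_j$ equals $31$.

By the chain rule over digits, $c_j(x_j)$ carries on average at most $b/H$ bits about digit $t$, given $t$, the prefix and the shared randomness. Under the same conditioning, the other keys are independent of $x_j$. The event $E_j$ is independent of the conditioning variables. Therefore

$$I\big(\mathbf 1_{E_j};\mathbf 1\{j\in S\}\big)\le b/H .$$

Given $E_j$, position $j$ has rank at most $N/16$ with probability tending to one. So $\Pr(j\in S\mid E_j)\ge0.8$ for every $j$, while $\Pr(j\in S)\le1/8$ for some $j$. Since $\Pr(E_j)=1/32$, the mutual information for that $j$ is at least an absolute positive constant. Hence $b=\Omega(H)=\Omega(D)$. ∎
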